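# On Learning Real-Valued Functions from Few Examples: The Distribution-Free, Noise-Free Problem Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning functions, information complexity, time complexity, orderings, polynomial space.

**Abstract.** We study distribution-free learning of real-valued functions from exact examples, with error measured by expected distance. We construct a space of functions that can be evaluated, and fitted to examples, in polynomial time. Its members have $n$-bit names, and it can be learned from a number of examples independent of $n$. Yet any learner for it that uses at most $n^{1/7}$ examples, at a fixed constant accuracy, is PSPACE-hard under randomized reductions, whatever the form of its hypotheses. Conversely, every space that can be evaluated in polynomial time has a polynomial-space learner with nearly the best expected error for each sample size. It is also PSPACE-complete to distinguish spaces, given by circuits, that need a constant number of examples from those that need more than $n^{1/7}$.

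## 1. Introduction

A learner spends two resources, examples and computation. Natarajan (1989) asked what determines each of them, first for sets and then for functions. For sets, the two answers fit together. Shattering determines the number of examples. An *ordering*, that is, a program that finds a member of the space consistent with given examples, learns from nearly that number (Blumer, Ehrenfeucht, Haussler & Warmuth, 1989). When membership is easy to test, ordering is an NP search problem. So an NP oracle suffices to learn sets from nearly the fewest examples possible.

For functions, Natarajan considered two criteria of success. The first demands exact agreement with the target on most inputs. Its information complexity is now understood (Brukhim, Carmon, Dinur, Moran & Yehudayoff, 2022; Pabbaraju, 2026). The second, proposed at the end of his Section 7, demands small expected distance from the target, and is now called realizable regression. Attias, Hanneke, Kalavasis, Karbasi, and Velegkas (2023) characterize it by means of orientations of one-inclusion graphs, which can be exponentially large. Simpler rules, including aggregates of consistent hypotheses, can fail (Høgsgaard, Larsen & Zou, 2026).

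This paper asks how much computation it takes to use examples economically under the second criterion. The answer is polynomial space, even when an ordering is available and even when the learner may waste a polynomial number of examples. In particular, a proof that P = NP would not by itself make such learning efficient. Minimizing an efficiently computable penalty does not suffice either, nor does Bayesian prediction from an efficiently computable prior on names, unless PSPACE collapses to the counting hierarchy.

The closest earlier results concern sets. Decatur, Goldreich, and Ron (2000) obtained tradeoffs between examples and time from cryptographic assumptions. Blanc, Koch, Strassle, and Tan (2025) showed that all NP-enumerable spaces of sets can be learned efficiently from a number of examples proportional to their Vapnik-Chervonenkis dimension if and only if RP = NP. All such tradeoffs disappear in the presence of an NP oracle. For real-valued functions, we show that the corresponding condition is BPP = PSPACE.

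The construction places information in the low-order digits of function values, a device used by Bartlett, Long, and Williamson (1996). Our difficulty is to make this information hard to read. A space that can be evaluated in polynomial time cannot check that a hard computation was done correctly. It therefore contains functions whose digits are lies, and these functions must be learnable too, under every distribution. We arrange that a lie is itself informative: of any two examples, one confines an essential part of the other to a short list. This step adapts the way Feige and Kilian (1997) divide an interactive proof between two provers. A second device turns short lists into predictions, while revealing nothing to a learner who lacks the lists.

Section 2 states the main theorem. Section 3 constructs the space, Section 4 orders and learns it, and Section 5 proves hardness. Section 6 gives the matching upper bound. Section 7 concerns the difficulty of estimating the number of examples, and Section 8 treats Boolean outputs. Two standard technical arguments are given in the Appendix.

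## 2. Preliminaries

Let $\Sigma=\{0,1\}$ and $[M]=\{1,\dots,M\}$.

**Definition.** A *presented space* $F$ is given by a polynomial-time algorithm that takes an *index* $w\in\Sigma^n$ and an input $x\in\Sigma^n$, and returns a number $f_w(x)\in[0,1]$ as a finite binary expansion. We write $F_n=\{f_w:w\in\Sigma^n\}$.

**Definition.** An *ordering* for $F$ takes $n$ and a list of examples $(x,f(x))$ for some $f\in F_n$. It returns an index in $\Sigma^n$ whose function agrees with all of them.

**Definition.** A *learner* receives a size parameter $n$, an error parameter $h\ge2$, a list $S$ of examples, and a random string $\omega$ of length polynomial in $n$ and $h$. It assigns a prediction $A(n,h,S,\omega,x)\in[0,1]$ to each input $x$. It *learns $F$ from $m(n,h)$ examples* if the following holds for every $f\in F_n$ and every distribution $P$ on $\Sigma^n$. When $S$ consists of $m(n,h)$ examples for $f$ drawn independently from $P$, with probability at least $1-1/h$,

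$$\sum_x P(x)\,\bigl|A(n,h,S,\omega,x)-f(x)\bigr|\le 1/h .$$

The left side is the *error*. The learner is *proper* if it outputs an index in $\Sigma^n$ and predicts with the function so named.

Time and space refer to the computation of a prediction, with $n$ and $h$ in unary. When $A$ serves as an oracle, we ask only whether a prediction is at least $1/4$. Its answers on inconsistent examples may be arbitrary.

**Theorem 1.** There is a presented space $F$ with the following properties.

(a) $F$ has a polynomial-time ordering. Hence it is properly learnable in polynomial time from $O(h(n+\log h))$ examples.

(b) $F$ is properly learnable in polynomial space from $O(h\log^2h)$ examples, independently of $n$.

(c) Let $A$ be any learner for $F$, proper or not, that uses at most $n^{1/7}$ examples when $h=50$ and $n$ is large. Then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^A$. This holds even if $A$ succeeds only for the uniform distribution.

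## 3. The space

A function in our space will take $M$ values. The $i$th value consists of a bit $b_i$, followed far to the right by a string called its label. The bits are what the learner must predict. The labels are built from frames and dialogues.

We first fix a PSPACE-complete language $L$ and record its usual arithmetic description (Lund, Fortnow, Karloff & Nisan, 1992; Shamir, 1992; Shen, 1992; Trevisan & Vadhan, 2007).

**Lemma 1.** There is a polynomial $\nu=\nu(\lambda)\ge\lambda$, and for each $\lambda$ there are polynomials $q_0,\dots,q_\nu$ over $GF(2)$, in $\nu$ variables and of total degree at most $\nu$, with the following properties.

(a) $q_0$ has an arithmetic formula of polynomial size.

(b) For $k\ge1$ there is an identity of polynomials
$$q_k(z)=C_k\bigl(z,\;q_{k-1}(\alpha_k(z)),\;q_{k-1}(\beta_k(z))\bigr).$$
Each coordinate of $\alpha_k$ and $\beta_k$ is a variable or a constant. The expression $C_k(z,u,u')$ is one of $uu'$, $u+u'$, and $(1+\zeta)u+\zeta u'$, where $\zeta$ is a coordinate of $z$.

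(c) Each $\xi\in\Sigma^\lambda$ has a point $z_\xi\in\Sigma^\nu$ such that $q_\nu(z_\xi)=1$ if $\xi\in L$, and $q_\nu(z_\xi)=0$ otherwise.

The formula, the identities and the point $z_\xi$ can be constructed in polynomial time.

*Proof.* See the Appendix. □

By recursion, every $q_k$ can be evaluated over a finite field of characteristic two in polynomial space.

The construction has three parameters: $\lambda$, a level $\ell\in[\nu]$, and a power of two $M\ge8$. Put

$$D=44(2\nu+1),\qquad e=2D^3+1 .$$

### 3.1. Frames

Let $G$ be the group of invertible $3\times3$ matrices modulo $2^e$. For $a\in\{1,2,3\}$, let $s_a\in G$ be the map that replaces coordinate $a$ of a vector by twice the sum of the other two coordinates, minus its old value. Then $s_a^2=1$.

**Definition.** A *frame* is a family of elements $g_B\in G$, one for each $B\subseteq\{1,2,3\}$, such that $g_\emptyset=1$ and $g_{\{a\}}\in\{1,s_a\}$ for each $a$.

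- Its *bit* at position $a$ is $0$ if $g_{\{a\}}=1$, and $1$ otherwise.
- Its *share* at position $a$ is the list of the four elements $g_Bg_{B\setminus\{a\}}^{-1}$ with $a\in B$.
- The *flip* $\varphi_a$ multiplies $g_B$ on the right by $s_a$, for every $B$ containing $a$.

**Lemma 2.**

(a) The flip $\varphi_a$ changes the bit at $a$ and preserves the other two shares. Two distinct frames with the same shares outside position $a$ are related by $\varphi_a$. All three shares determine the frame.

(b) On any set of at most $D^3$ frames, the flips form a forest.

(c) Given the shares of some frame at a set $U$ of positions, we can construct in polynomial time a frame that has these shares and has bit $0$ at every position outside $U$.

*Proof.* (a) Let $a'\ne a$. In $g_Bg_{B\setminus\{a'\}}^{-1}$, the flip multiplies both of $g_B$ and $g_{B\setminus\{a'\}}$ by $s_a$, or neither. So the share at $a'$ is preserved. The shares outside $a$ determine each $g_B$ from $g_{B\cap\{a\}}$. Only the choice of $g_{\{a\}}$ remains, and this element is part of the share at $a$.

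(b) We use the congruence argument of Margulis (1982). Start with the integer vector $(1,1,1)$ and apply $t\ge1$ of the maps $s_a$, never the same one twice in succession. By induction, the entries stay positive, and the changed entry exceeds the previous maximum and is at most four times that maximum. The final maximum therefore lies in $(1,4^t]$. If $t\le D^3$, then $4^t<2^e$, so the product is not the identity in $G$. A cycle of at most $D^3$ flips would multiply $g_{\{1,2,3\}}$ by such a product and leave it unchanged, which is impossible.

(c) If $(g_B)$ has the given shares, then $g'_B=g_Bg_{B\setminus U}^{-1}$ defines a frame with the same shares at $U$. It satisfies $g'_B=1$ whenever $B\cap U=\emptyset$. We compute its remaining elements from the given shares, adding the members of $U$ one at a time. □

**Remark.** Two shares say nothing about the third bit. But once the frame is confined to a short list, we can root the forest of part (b) and always guess the parent. For any frame on the list, this guess is wrong at no more than one position.

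**Definition.** A *configuration* consists of bits $b_1,\dots,b_M$ and, for each $I=(i_1,i_2,i_3)\in[M]^3$, a frame $\Gamma_I$ with bits $b_{i_1},b_{i_2},b_{i_3}$. Repetitions in $I$ are allowed. The *core* $c_i$ lists $b_i$ and, for every pair $(I,a)$ with $i_a=i$, the share of $\Gamma_I$ at $a$.

We pad the cores to a common length $\kappa=O(M^2e)$ of the form $2\cdot3^t$, with last bit $1$. We identify $\Sigma^\kappa$ with the field $K=GF(2^\kappa)$, using the irreducible polynomial $X^\kappa+X^{\kappa/2}+1$ and letting the last bit be the leading coefficient. Thus every core is an element of $K$ other than $0$ and $1$. We write $c[\tau]$ for bit $\tau$ of $c$, and $\langle\cdot,\cdot\rangle$ for the inner product of bit strings modulo two.

**Lemma 3.** In a uniformly random configuration, $b_j$ is uniform and independent of $(c_i)_{i\ne j}$.

*Proof.* In each frame $\Gamma_I$, apply in increasing order the flips at all positions where $I$ has the entry $j$. This is a bijection on configurations. It changes $b_j$ and preserves every core other than $c_j$. □

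### 3.2. Dialogues

Fix a configuration, distinct $i,j\in[M]$, and $\tau\in[\kappa]$.

**Definition.** A *dialogue* for $(i,j,\tau)$ consists of a header, followed by messages numbered $\ell-1,\dots,0$.

- The *header* is a triple $(z,\rho,y)$ with $z\in K^\nu$, $\rho\in\Sigma^\kappa$ nonzero, and $y\in\Sigma$.
- *Message $k$* is a triple $(z_{k+1},r_k,p_k)$, where $z_{k+1},r_k\in K^\nu$ and $p_k\in K[t]$ has degree at most $2\nu$.

The header is held by $i$, message $\ell-1$ by $j$, message $\ell-2$ by $i$, and so on alternately. The *challenge* $t_k$ is the core of the party that does not hold message $k$.

Message $k$ determines a curve and a value:

$$\gamma_k(t)=(1+t)\,\alpha_{k+1}(z_{k+1})+t\,\beta_{k+1}(z_{k+1})+t(1+t)\,r_k,$$
$$v_{k+1}=C_{k+1}\bigl(z_{k+1},p_k(0),p_k(1)\bigr).$$

The dialogue is *valid* if the following conditions hold.

(V1) $z_\ell=z$ and $y=c_j[\tau]+\langle\rho,v_\ell\rangle$ modulo two.

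(V2) $z_k=\gamma_k(t_k)$ and $v_k=p_k(t_k)$ for $1\le k<\ell$.

(V3) $p_0(t_0)=q_0(\gamma_0(t_0))$.

Message $k$ is *true* if $p_k=q_k\circ\gamma_k$, and *false* otherwise. By Lemma 1(b), if message $k$ is true then $v_{k+1}=q_{k+1}(z_{k+1})$.

**Remark.** The header encrypts one bit of $c_j$ with a pad that is hard to compute. The messages purport to prove that the pad is right. A valid dialogue may contain false messages, because whoever writes it knows the challenges in advance.

**Lemma 4.** Suppose we are given $c_i$, $c_j$, and the items of a dialogue held by one party. Suppose also that (V3) holds if these items include message $0$. Then we can supply the other party's items in polynomial time so that the dialogue is valid. In particular, we can construct a valid dialogue from the cores alone.

*Proof.* Consider a missing message $k$. The item before it is given, and through (V1) or (V2) it prescribes $z_{k+1}$ and $v_{k+1}$. In the case of (V1) we choose any suitable $v_\ell$, which exists because $\rho\ne0$. To obtain the prescribed value $v$, take $(p_k(0),p_k(1))$ to be $(v,1)$, $(v,0)$ or $(v,v)$, according to the form of $C_{k+1}$.

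If $k\ge1$, the next message is also given, and it prescribes $\gamma_k(t_k)$ and $p_k(t_k)$. Since $t_k(1+t_k)\ne0$, we can solve for $r_k$. If $k=0$, take $r_0=0$ and let (V3) prescribe $p_0(t_0)$. Now interpolate $p_k$ at the three distinct points $0,1,t_k$. A missing header is filled in from (V1).

For the last assertion, start with arbitrary items for the party that does not hold message $0$. □

**Definition.** An *honest dialogue* is drawn as follows. Choose $z$, the nonzero string $\rho$, and all $r_k$ uniformly and independently. Define the $z_k$ by (V1) and (V2), make every message true, and set $y=c_j[\tau]+\langle\rho,q_\ell(z)\rangle$. The result is valid.

**Lemma 5.** Fix the cores and one party to an honest dialogue. The vectors in $K^\nu$ that this party holds, together with $\rho$ if it holds the header, are uniform and independent. Hence, apart from $y$, its items have a distribution that does not depend on the cores.

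*Proof.* Draw $z,\rho,r_{\ell-1},\dots,r_0$ in this order. The first point the party holds is $z$, and each $r_k$ it holds is a fresh uniform vector. Every other vector it holds has the form $z_k=\gamma_k(t_k)$, where $r_k$ belongs to the other party. The coefficient of $r_k$ in this expression is nonzero. So $z_k$ is uniform given everything drawn before $r_k$. Finally, each true polynomial is determined by the two vectors in its message. □

### 3.3. Tables

**Definition.** A *table* consists of parameters $\lambda,\ell,M$, a configuration, and a valid dialogue for every $(i,j,\tau)$ with $i\ne j$. The *label* $\sigma_i$ lists the parameters, the core $c_i$, and all items held by $i$. If $i$ holds a false message numbered $0$, the label also lists all $M$ cores, and we call it *exposed*.

We encode tables directly, with $\lambda$ in unary, so that the length of the encoding depends only on the parameters. This length is

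$$O(M^2\kappa\cdot\nu^2\kappa)=O(M^6\nu^8).\tag{1}$$

Suppose $w\in\Sigma^n$ is the encoding of a table followed by padding. The first $\log_2M$ bits of an input $x$ name a *point* $i\in[M]$, and we set

$$f_w(x)=\tfrac12\,b_i+2^{-M}\,(0.1\,\sigma_i\,1)_2 .$$

Every other $w$ names the zero function. This defines $F$.

Validity can be checked in polynomial time, and so can the truth of a message numbered $0$. Hence $F$ is a presented space. One example shows whether the target is zero. If it is not, an example at point $i$ reveals exactly $\sigma_i$.

We say that a prediction *guesses* the bit $1$ if it is at least $1/4$, and the bit $0$ otherwise. Since $M\ge8$, a prediction that guesses $b_i$ wrongly is at distance at least $1/5$ from the value.

## 4. Ordering and learning the space

*Proof of Theorem 1(a).* The zero function is handled trivially, so suppose the examples come from a table. Call a point *seen* if it occurs among them.

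We first find a configuration with the seen cores. If a seen label is exposed, it supplies the whole configuration. Otherwise, set $b_j=0$ for the unseen $j$ and apply Lemma 2(c) to every triple.

Next we supply the dialogues. Those between two seen points are copied from the labels. The rest come from Lemma 4, whose hypothesis we must check. If a seen label is exposed, we are using the original cores, so (V3) holds as it did in the original table. If none is exposed, every seen message numbered $0$ is true, so (V3) holds for any cores.

The resulting table has the original parameters and the given labels. This is the required ordering. Since $|F_n|\le2^n$, the usual union bound shows that it learns from $\lceil h(n+\ln h)\rceil$ examples. □

Learning from fewer examples rests on the following lemma, which applies to every table, honest or not.

**Lemma 6.** From $\sigma_i$ and a point $j$, we can compute in polynomial space a set $\Lambda_i(j)\subseteq K$ of at most $2\nu+1$ elements. In every table and for all $i,j$,

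$$c_j\in\Lambda_i(j)\quad\text{or}\quad c_i\in\Lambda_j(i).$$

*Proof.* Let $\Lambda_i(i)=\{c_i\}$. For $j\ne i$, put the following into $\Lambda_i(j)$.

1. The string whose bit $\tau$ is $y+\langle\rho,q_\ell(z)\rangle$, where $(z,\rho,y)$ is the header for $(i,j,\tau)$.
2. The roots of $p_k-q_k\circ\gamma_k$, for one false message of least number $k$ among those that $i$ holds in the $2\kappa$ dialogues between $i$ and $j$. Ties are broken by a fixed rule. If $i$ holds no such message, nothing is added.

The polynomial in item 2 is nonzero, so it has at most $2\nu$ roots.

If every message in these dialogues is true, (V1) shows that the string in item 1 is $c_j$. Otherwise let $k$ be the least number of a false message in any of them. By symmetry, assume that $i$ holds such a message. Then the message selected in item 2 has number $k$, and its challenge is $c_j$.

If $k=0$, then (V3) says that $c_j$ is a root. If $k\ge1$, then message $k-1$ of the same dialogue is true, and (V2) gives

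$$p_k(c_j)=v_k=q_k(z_k)=q_k(\gamma_k(c_j)).$$

In both cases $c_j\in\Lambda_i(j)$. □

We now turn lists into guesses. The last step is the one-inclusion strategy of Haussler, Littlestone, and Warmuth (1994), applied to a forest.

**Lemma 7.** There is a polynomial-space rule that takes 46 examples and a position $a\in\{1,2,3\}$, and guesses the bit at any point $j$. It has the following property for every table and every distribution $\mu$ on $[M]$. If the example points and $j$ are drawn independently from $\mu$, and $a$ is uniform, the guess is wrong with probability at most $2/5$.

*Proof.* Let the example points be $o_1,\dots,o_{44},i,i'$. For each point $u$ put

$$\Lambda(u)=\Lambda_{o_1}(u)\cup\dots\cup\Lambda_{o_{44}}(u).$$

This set has at most $D$ elements.

For a triple $I=(i_1,i_2,i_3)$, let $W_I$ be the set of frames whose share at each position $a'$ appears, in the slot for $(I,a')$, in some member of $\Lambda(i_{a'})$. By Lemma 2, $|W_I|\le D^3$ and the flips form a forest on $W_I$. Root each tree by a fixed rule. The rooted forest depends only on $I$ and the first 44 examples.

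To guess $b_j$, form the triple $I$ with $j$ at position $a$ and with $i,i'$ at the other positions, in order. The labels of $i$ and $i'$ give two shares of $\Gamma_I$. At most two frames in $W_I$ have these shares.

- If there is one, output its bit at $a$.
- If there are two, they are adjacent, and we output the bit at $a$ of the parent.
- If there is none, output $0$.

We first bound the chance that the lists fail. In a sequence of 45 points, call an entry *uncovered* if its core lies in none of the lists that the other 44 entries provide for it. By Lemma 6, at most one entry is uncovered. By symmetry, a fresh point $u$ drawn from $\mu$ has $c_u\notin\Lambda(u)$ with probability at most $1/45$. Thus $\Gamma_I\notin W_I$ with probability at most $3/45$.

If $\Gamma_I\in W_I$, the guess is wrong only when $\varphi_a\Gamma_I$ is the parent of $\Gamma_I$. This happens for at most one $a$. Moreover, $a$ is uniform and independent of $I$ and $o_1,\dots,o_{44}$. The probability of a wrong guess is therefore at most $1/15+1/3=2/5$. □

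*Proof of Theorem 1(b).* We boost Lemma 7 and use a compression argument (Littlestone & Warmuth, 1986; David, Moran & Yehudayoff, 2016). Draw $m$ examples. If they are zero, output the zero function. Otherwise read the parameters.

Suppose first that $2^M<2h$. Then we use the ordering. The unseen points have total probability above $1/h$ with probability at most $2^M(1-1/h)^m$. This is at most $1/h$ once $m\ge h\ln(2h^2)$.

Now suppose $2^M\ge2h$. A *voter* is the rule of Lemma 7, supplied with a position and with 46 of our examples, repetitions allowed. For every distribution on our examples, some voter errs with probability at most $2/5$. By the minimax theorem, there is a distribution on voters that errs on each of our examples with probability at most $2/5$.

Draw $R=\lceil50\ln m\rceil+1$ voters from this distribution. By Hoeffding's inequality, at least half of them err on a given example with probability at most $\exp(-R/50)<1/m$. So some sequence of $R$ voters has a correct strict majority on every example. We find one by exhaustive search in polynomial space. Let $\hat b_1,\dots,\hat b_M$ be its majority guesses.

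There are at most $(3m^{46})^R$ ways to specify such a sequence. Each uses at most $46R$ examples, and the remaining examples are independent of those. Hence the probability that $\hat b$ is wrong on a set of probability above $1/h$ is at most

$$(3m^{46})^R\,(1-1/h)^{m-46R}.$$

This is at most $1/h$ for a suitable $m=O(h\log^2h)$.

Finally, construct a table with the same parameters and with bits $\hat b$. For the frames take $g_B=1$ whenever $|B|\ge2$, and for the dialogues use Lemma 4. When $\hat b$ is wrong with probability at most $1/h$, the function of this table has error at most $1/(2h)+2^{-M}\le1/h$. □

## 5. Time considerations

We now show that a learner using few examples must be able to break the pads in the headers. Following Impagliazzo and Wigderson (2001) and Trevisan and Vadhan (2007), we use this ability to build circuits for $q_1,\dots,q_\nu$ in succession. Circuits in this section may contain oracle gates for the learner.

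**Lemma 8.** There is a constant $C$ for which the following holds. Let $q:K^\nu\to K$ be a polynomial of degree at most $\nu$, and suppose $2^\kappa\ge(\kappa\nu/\varepsilon)^C$. Suppose we have one routine that evaluates $q$, and another that samples circuits $\Phi$ of size at most $s$ such that

$$\Pr_{\Phi,z,\rho}\bigl[\Phi(z,\rho)=\langle\rho,q(z)\rangle\bigr]\ge\tfrac12+\varepsilon,$$

where $z$ and the nonzero string $\rho$ are uniform. Then, with probability at least $1-1/(3\nu)$, we can construct a circuit that computes $q$ everywhere. The time, the number of calls, and the size of the circuit are polynomial in $\kappa,\nu,s,1/\varepsilon$. The circuit calls neither routine.

*Proof.* See the Appendix. □

*Proof of Theorem 1(c).* We decide $L$ on strings of a large length $\lambda$. Let $n$ be the greatest length of a table with parameters $\lambda$ and $M$, over all $\ell\le\nu$. By (1), we can choose a power of two $M=\Theta(\nu^8)$ such that

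$$m=\lfloor n^{1/7}\rfloor\le M/10 .$$

Then $n$ and $\kappa$ are polynomial in $\lambda$, and the field $K$ does not depend on $\ell$.

Fix $\ell\ge1$, and suppose we have circuits for $q_0,\dots,q_{\ell-1}$ over $K$. By Lemma 1(b), we can evaluate $q_\ell$ as well. We can therefore compute true messages by interpolation. Our aim is a circuit for $q_\ell$ whose size does not depend on the sizes of the earlier circuits.

*The experiment.* Draw a uniform configuration and independent honest dialogues. No label of the resulting table is exposed. Draw $m$ uniform examples and a uniform test input, whose point we call $j$. Run $A$ with $h=50$. The experiment is *won* if $j$ is not among the example points and $A$ guesses $b_j$ correctly.

The expected error of $A$ is at most $2/50$, and a wrong guess costs at least $1/5$. So the guess is wrong with probability at most $1/5$. The experiment is won with probability at least

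$$1-\tfrac15-\tfrac1{10}=\tfrac7{10}.$$

*Another way to run it.* The outcome depends on the table only through $b_j$ and the labels $\sigma_i$ with $i\ne j$. After choosing $j$ and the configuration, we can generate these labels as follows.

1. Draw the dialogues that do not involve $j$ honestly.
2. For each dialogue that involves $j$, draw only the other party's items, from the distribution described in Lemma 5.
3. In each header for $(i,j,\tau)$, set $y=c_j[\tau]+\pi$, where the *pad* $\pi$ is $\langle\rho,q_\ell(z)\rangle$.

There are $Q=(M-1)\kappa$ pads. By Lemma 5, their pairs $(z,\rho)$ are uniform, and are independent of each other and of all the other random choices.

*Replacing the pads.* Let $w_d$ be the probability of winning when the first $d$ pads are as above and the rest are independent uniform bits. We have shown that $w_Q\ge7/10$.

When all pads are uniform, so are the bits $y$ in step 3. The labels then depend on the configuration only through $(c_i)_{i\ne j}$. By Lemma 3 they are independent of $b_j$, so $w_0\le1/2$.

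*Predicting a pad.* We use the hybrid argument of Yao (1982). Given $(z,\rho)$, choose $d\in[Q]$ uniformly and place $(z,\rho)$ in the header of the $d$th pad. Run the experiment with the first $d-1$ pads correct and the rest uniform. Output the $d$th pad if the experiment is won, and its complement otherwise.

For fixed $d$, let $\bar w$ be the probability of winning given that the $d$th pad is incorrect. Then $w_{d-1}=(w_d+\bar w)/2$, and the output equals $\langle\rho,q_\ell(z)\rangle$ with probability

$$\tfrac12w_d+\tfrac12(1-\bar w)=\tfrac12+w_d-w_{d-1}.$$

Averaged over $d$, this is at least $1/2+1/(5Q)$.

All the random choices, and all the evaluations of $q_0,\dots,q_\ell$, can be made before $(z,\rho)$ is known. Making them and storing the results gives a circuit $\Phi(z,\rho)$. This circuit inserts its input into the stored examples, calls $A$ once, and compares the answer with stored bits. Its size is bounded by a fixed polynomial in $\lambda$. Uniform choices from sets whose size is not a power of two are made by rejection sampling, with exponentially small statistical error.

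We may therefore apply Lemma 8 with $\varepsilon=1/(6Q)$. Its condition on the field holds for large $\lambda$, because $\kappa\ge\lambda$. We obtain a circuit for $q_\ell$ whose size is bounded by a polynomial in $\lambda$ that is the same for every $\ell$.

Doing this for $\ell=1,\dots,\nu$ takes polynomial time with the oracle $A$, and all stages succeed with probability at least $2/3$. We then decide whether $\xi\in L$ by evaluating $q_\nu(z_\xi)$. □

**Remark.** If the learner in Theorem 1(c) runs in polynomial time with an oracle from the polynomial hierarchy, then that hierarchy equals PSPACE. The same holds for the counting hierarchy. An NP oracle can find the consistent index that minimizes a polynomial-time penalty. A #P oracle can compute posterior means and medians for a polynomial-time prior on indices. The theorem therefore applies to these rules, and to every polynomial-time way of combining them.

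## 6. General-purpose learning programs

Natarajan's general-purpose programs take a description of a space and then act as learners for it. We show that polynomial space suffices for a nearly optimal program of this kind.

**Definition.** A *circuit space* $H$ is given by a Boolean circuit that computes the binary expansion of $f_w(x)\in[0,1]$ from $w,x\in\Sigma^n$. Its *risk* $R_m(H)$ is the infimum, over all randomized prediction rules using $m$ examples, of the largest expected error over all targets and distributions.

**Theorem 2.** There is a deterministic polynomial-space program that takes a circuit space $H$, together with $m$ and $h$ in unary, and predicts from $m$ examples. Its expected error is at most $R_m(H)+1/h$ for every target in $H$ and every distribution. The number $R_m(H)$ can also be computed to within $1/h$ in polynomial space.

*Proof.* We solve the game between learner and teacher by multiplicative weights (Freund & Schapire, 1999). Gupta, Suggala, Prasad, Netrapalli, and Ravikumar (2020) likewise use online learning to find minimax estimators.

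Let $\eta=1/(4h)$ and $J=(m+1)^2/\eta$. A *situation* $\theta$ consists of an index and a list of $J$ inputs. There are $N=2^{n(J+1)}$ situations. Let $\mathrm{loss}(A,\theta)$ be the expected error of a rule $A$ when the index names the target and the distribution is uniform on the places of the list.

Situations are nearly as hard as arbitrary distributions. To see this, draw the list from any distribution $P$. The $m$ examples and the test input come from distinct places with probability at least $1-\eta$. Given this event, they are independent draws from $P$. Hence the expected error of $A$ under $P$ is at most

$$\max_\theta\,\mathrm{loss}(A,\theta)+\eta.\tag{2}$$

Set $W_1(\theta)=1$. Let $A_t$ minimize $\sum_\theta W_t(\theta)\,\mathrm{loss}(A,\theta)$, and put

$$W_{t+1}(\theta)=W_t(\theta)\bigl(1+\eta\,\mathrm{loss}(A_t,\theta)\bigr).$$

Explicitly, $A_t(S,x)$ is the least median of the target's value at $x$ under the weights $W_t(\theta)\Pr_\theta[S,x]$. It is $0$ if all these weights vanish.

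The weighted average loss of $A_t$ is at most $R_m(H)$. Using $\ln(1+u)\ge(1-\eta)u$ for $0\le u\le\eta$, we get, for every $\theta$,

$$\exp\Bigl(\eta(1-\eta)\sum_{t\le T}\mathrm{loss}(A_t,\theta)\Bigr)\le W_{T+1}(\theta)\le N\exp\bigl(\eta\,T\,R_m(H)\bigr).$$

Take $T=(\log_2N)/\eta^2$, and let $\bar A$ be the average of $A_1,\dots,A_T$. By convexity, $\mathrm{loss}(\bar A,\theta)\le R_m(H)+2\eta$ for every $\theta$. By (2), $\bar A$ has the required expected error, and $\max_\theta\mathrm{loss}(\bar A,\theta)$ is within $2\eta$ of $R_m(H)$.

Every prediction, loss and weight above is a rational number of polynomial length. We compute $A_t(S,x)$ by running through the situations and recomputing their weights. We compute each weight by running through the samples and recomputing predictions from earlier rounds. The recursion has depth $O(T)$ and uses polynomial space at each level. □

**Corollary 1.** The following are equivalent.

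(i) Every presented space that is learnable from a number of examples polynomial in $h$ and independent of $n$ is learnable from such a number in randomized polynomial time.

(ii) BPP = PSPACE.

*Proof.* Theorem 1 shows that (i) implies (ii).

For the converse, suppose $F$ is learnable from $m(h)$ examples, where $m$ is a polynomial. Then $R_{m(8h^2)}(F_n)\le1/(4h^2)$. Theorem 2 gives a polynomial-space rule with expected error at most $1/(2h^2)$. By Markov's inequality, its error exceeds $1/h$ with probability at most $1/(2h)$.

Under (ii), each bit of a prediction can be computed in randomized polynomial time. After amplification, one random string gives the right predictions on all of $\Sigma^n$ with probability at least $1-1/(2h)$. □

## 7. Dimension and the number of examples

For sets given by a circuit, deciding the Vapnik-Chervonenkis dimension is complete for the third level of the polynomial hierarchy (Schaefer, 1999). The number of examples needed can therefore be estimated within that hierarchy. For real-valued functions, even a very rough estimate is as hard as any problem in PSPACE.

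**Theorem 3.** There is a constant $m_0$ such that the following promise problem is PSPACE-complete. Given a circuit space $H$ with $n\ge m_0^7$, distinguish

$$R_{m_0}(H)\le1/50\qquad\text{from}\qquad R_{\lfloor n^{1/7}\rfloor}(H)\ge1/20 .$$

*Proof.* The risk does not increase with $m$, so Theorem 2 places the problem in PSPACE.

For hardness, take $\xi\in\Sigma^\lambda$. Choose $M$ and $n$ as in Section 5, with $n\ge m_0^7$. Let $H$ consist of the zero function and the functions of tables with parameters $\lambda$, $\ell=\nu$ and $M$, with one change. Dialogues have no header, and (V1) is replaced by

$$z_\nu=z_\xi\quad\text{and}\quad v_\nu=1 .$$

A circuit for $H$ can be constructed from $\xi$ in polynomial time.

Suppose $\xi\notin L$. Then $q_\nu(z_\xi)=0$, so message $\nu-1$ of every dialogue is false. Lemma 6 now holds with item 2 alone, and Lemma 7 follows. Run the majority vote of Section 4 with $h=100$, and predict $\hat b_i/2$. This uses a constant number $m_0$ of examples. With probability at least $99/100$, the error is at most $1/200+2^{-M}\le1/100$. So $R_{m_0}(H)\le1/50$.

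Suppose $\xi\in L$. Then dialogues with uniform $r_k$ and true messages are valid. The proof of Lemma 5 shows that the distribution of each party's items does not depend on the cores. Draw a uniform configuration with such dialogues. By Lemma 3, $b_j$ is independent of all labels other than $\sigma_j$. Under the uniform distribution and with at most $M/10$ examples, every rule therefore has average error at least

$$\tfrac9{10}\cdot\tfrac12\cdot\tfrac15>\tfrac1{20}.\qquad\square$$

**Remark.** Let $m(H)$ be the least $m$ with $R_m(H)\le1/50$. Suppose a parameter $d(H)$ is computable within the polynomial hierarchy, and each of $d(H)$ and $m(H)$ is bounded by a polynomial in the other and $\log n$. Then Theorem 3 implies that the hierarchy equals PSPACE.

This covers every dimension defined by the pattern "there is a short list of points and witnesses such that, for every subset of the points, some function passes a polynomial-time test." Natarajan's two notions of shattering have this form, as do their versions with margins.

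## 8. Boolean outputs and explanations

The space of Section 3 uses real values of high precision. What matters, however, is only that part of each output counts for little in the error. The same phenomenon occurs when outputs are bit strings and all bits count equally.

**Corollary 2.** Consider functions whose values are bit strings of length polynomial in $n$, with distance equal to the fraction of differing bits. Theorem 1 holds in this setting, with $O(h^2)$ examples in part (b).

*Proof.* Encode each label as a nonzero string of a common polynomial length $n'$. Let the value at point $i$ be this string followed by $nn'$ copies of $b_i$. The ordering is unchanged.

The label occupies less than a $1/n$ fraction of the value. If $n\ge2h$, use the majority vote of Section 4 with $2h$ in place of $h$. The error is then at most $1/(2h)+1/n\le1/h$. If $n<2h$, the ordering learns from $O(h^2)$ examples.

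For hardness, let a prediction guess the majority of its last $nn'$ bits, and let the oracle return this guess. A wrong guess again costs at least $1/5$, so Section 5 applies as written. □

**Remark.** One may also regard $b_i$ as the classification of an object, and $\sigma_i$ as an explanation that the teacher attaches to it. Without explanations the bits are arbitrary, and $\Omega(M)$ examples are needed. With them, a constant number suffices at any fixed accuracy, but realizing this saving is PSPACE-hard. Natarajan showed that one short theory string can save much time but few examples. Explanations attached to the individual examples can save many examples at a great cost in time.

## 9. Conclusion

For sets that are easy to evaluate, economical learning reduces to the search for a consistent hypothesis. For real-valued functions learned from exact examples, it is complete for polynomial space. This is so in the distribution-free setting, for arbitrary hypotheses, and for a space in which consistent hypotheses are easy to find.

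Our space is artificial, and the argument does not apply to the criterion of exact agreement, under which the labels themselves would have to be predicted. The exponent $1/7$ has not been optimized. Since $O(n)$ examples always suffice at constant accuracy for a learner with an NP oracle, it would be interesting to know where between $n^{1/7}$ and $n$ the hardness ends.

## Appendix

**Proof of Lemma 1.** Take a deterministic polynomial-space machine for $L$. Assume that it has a unique accepting state of its whole memory, and that it repeats its state forever after halting. Encode memory states as strings of $s=\mathrm{poly}(\lambda)$ bits. With the usual local encoding, the successor map extends to all of $\Sigma^s$, and the relation "$v$ is the successor of $u$" has a Boolean formula of polynomial size.

Write this formula with negations and conjunctions. Replace negation by adding $1$, and conjunction by multiplication. The result is $q_0(u,v)$, whose degree is at most the size of the formula.

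For each of the $2s$ variables $\zeta$ in turn, replace the current polynomial $q$ by

$$(1+\zeta)\,q|_{\zeta=0}+\zeta\,q|_{\zeta=1}.$$

This yields the multilinear polynomial $T_0(u,v)$ of the successor relation.

Given $T_t$, form the product $T_t(u,w)T_t(w,v)$, where $w$ is a third block of $s$ variables. Then, for each variable $\zeta$ of $w$ in turn, replace $q$ by $q|_{\zeta=0}+q|_{\zeta=1}$. The result is

$$T_{t+1}(u,v)=\sum_{w\in\Sigma^s}T_t(u,w)\,T_t(w,v),$$

which is multilinear. On Boolean arguments at most one term is nonzero. So $T_{t+1}$ indicates whether $u$ leads to $v$ in $2^{t+1}$ steps.

The machine halts within $2^s$ steps. Hence $T_s$, evaluated at the initial and accepting states, decides whether $\xi\in L$.

Each step above has one of the three required forms. The number of steps, the number of variables and all the degrees are polynomial in $\lambda$. Let $\nu\ge\lambda$ be a polynomial bounding them all. Pad with unused variables, and with steps of the third form in which $\alpha_k$ and $\beta_k$ are the identity. □

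**Proof of Lemma 8.** We use two published results.

*Goldreich and Levin (1989).* Suppose we have oracle access to a function that agrees with $\rho\mapsto\langle\rho,v\rangle$ on at least a $1/2+\varepsilon$ fraction of $\Sigma^\kappa$. A randomized algorithm, running in time polynomial in $\kappa/\varepsilon$, outputs a list that contains $v$ with probability at least $1/2$.

*Sudan, Trevisan, and Vadhan (2001).* There is a constant $c$ for which the following holds. Suppose we have oracle access to a function that agrees with a polynomial $q:K^\nu\to K$ of total degree at most $d$ on at least a $\delta$ fraction of the points, where $\delta\ge c\sqrt{d/|K|}$. A randomized algorithm outputs a list of randomized oracle programs. With probability at least $1/2$, one of them computes $q$ at every point with bounded error. The algorithm and the programs run in time polynomial in $\nu,d,\log|K|,1/\delta$.

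We also use the following observation. A bounded-error randomized circuit with $\kappa\nu$ input bits can be repeated polynomially often, with a majority vote, so that almost every fixed choice of its coins is correct on all inputs. We call this *fixing the coins*.

Set $\Phi(z,0)=0$. The hypothesis then holds for $\rho$ uniform on all of $\Sigma^\kappa$. By averaging, with probability at least $\varepsilon$ over $(\Phi,z)$, the function $\Phi(z,\cdot)$ agrees with $\langle\cdot,q(z)\rangle$ on at least a $1/2+\varepsilon/2$ fraction.

Run the Goldreich-Levin algorithm on $\Phi(z,\cdot)$ and output a random member of its list. Over the choice of $\Phi$, $z$ and the coins, the output is $q(z)$ with probability at least $2\delta$, where $\delta=(\varepsilon/\kappa)^{O(1)}$. Now choose $\Phi$ and the coins at random and store them. With probability at least $\delta$, the resulting circuit agrees with $q$ on at least a $\delta$ fraction of $K^\nu$.

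If $C$ is large enough, the second result applies to this circuit. Choose a random program from its list and fix the coins. Call all of this a *trial*. A trial produces a circuit of polynomial size, and with inverse polynomial probability this circuit computes $q$ everywhere.

Run polynomially many trials. Test each circuit against the routine for $q$ on polynomially many random points, and keep one that passes every test. With probability at least $1-1/(6\nu)$, we keep a circuit that is wrong on at most a $1/(10(\nu+1))$ fraction of the points.

It remains to correct these errors. Given $z$, choose $r\in K^\nu$ uniformly. Evaluate the circuit at $z+tr$ for $\nu+1$ distinct nonzero values of $t$, and interpolate at $t=0$. Each of these points is uniform, so the result is $q(z)$ with probability at least $9/10$. Fix the coins, with failure probability at most $1/(6\nu)$. This gives the required circuit. The two routines were used only to produce and test the candidates, so the circuit calls neither. □
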